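# A Randomized Update with O(N log T) Regret and O(NT + N³ log⁸ N) Total Time for On-line Mixture Estimation on Fixed Sequences

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the on-line estimation of the proportions in a mixture of $N$ given densities, a problem equivalent to on-line portfolio selection. The on-line EM$_\eta$ and EG$_\eta$ updates take $O(N)$ time per observation, but their regret bounds grow polynomially with the number $T$ of observations. Known algorithms with regret $O(N\log T)$ are much more expensive. We give a randomized algorithm that, given $T$, has regret $O(N\log T)$ with probability at least $1-1/T$ on every sequence fixed in advance. It uses $O(NT+N^3\log^8N)$ real arithmetic operations in total and needs no lower bound on the densities. For $T\ge N^2\log^8N$, both the regret and the amortized cost of $O(N)$ per observation are optimal up to constant factors.

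## 1. Introduction

Helmbold, Schapire, Singer and Warmuth [4] derived updates for mixture proportions by trading a linearized log-likelihood against a distance from the current mixture vector. Their EG$_\eta$ and EM$_\eta$ updates have on-line versions that cost $O(N)$ operations per observation. They closed by contrasting these with Cover's universal portfolio [2], which has a much better guarantee and a much higher cost. Cover's algorithm has regret $O(N\log T)$: its total log-likelihood is within that amount of the best fixed mixture. This order is optimal for $T\ge N^2$ [16], [17]. We ask whether it can be had at the price of the simple updates.

Both sides of the comparison have improved. The original on-line analysis of EG$_\eta$ [5] gives regret of order $\sqrt T$ when the densities are bounded below. Orseau, Lattimore and Legg [18] proved regret $O(\sqrt{NT\log N})$ for on-line EM$_\eta$, which they call Soft-Bayes, without that assumption. They regarded a linear-time implementation of the logarithmic-regret solutions as unlikely.

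On the other side, Kalai and Vempala [9] implemented Cover's algorithm in polynomial time. The online Newton step [3] can be run at about $N^2$ operations per round [20], but its bound depends on the size of the gradients. Its sketched version [12] is cheaper and suits data of nearly low rank. The algorithms of [13], [14], [21] need no gradient bound and have regret $N^2\,\mathrm{polylog}\,T$. Jézéquel, Ostrovskii and Gaillard [7] obtained regret $O(N\log T)$ at about $N^2(T+N)$ operations per round. A recent preprint [22] obtains it at a cost per round independent of $T$.

To our knowledge, every published algorithm with regret $O(N\log T)$ spends at least order $N^2$ operations per round. One can divide the cost of such an algorithm by $m$ by averaging $m$ normalized observations at a time, but this multiplies its regret bound by $m$.

We show that randomization removes this tradeoff on long sequences. For a known horizon $T$ and any sequence that does not depend on the algorithm's random choices, we obtain regret $O(N\log T)$ with probability $1-1/T$, in total time $O(NT+N^3\log^8N)$. The second term is the cost of polylogarithmically many matrix inversions for the whole sequence.

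The algorithm keeps an *anchor* vector and a quadratic distance function, and changes them only $O(N\log^4T)$ times. Between changes, its predictions move along a single random line through the anchor. In expectation this motion is a Newton step with a learning rate well above one. The excess earns likelihood whenever the data pull away from the anchor, and we arrange that every expensive operation is matched by a gain. If too many such operations occur, the algorithm is far enough ahead to restart with a stiffer distance function.

Several ingredients come from earlier work. Combining a logarithmic barrier with quadratic terms, and paying for restarts with negative regret, is due to [13]. Linear bias terms are used for this problem in [21]. Leverage thresholds and the eviction of stored rows appear in [22]. We sample rows on-line as in [1], with weights at several scales as in [6], and estimate leverage by random projection as in [19], [8]. Lazy updating of a diagonal scaling goes back to [10], and Gaussian directional estimates are standard in derivative-free optimization [15]. The new parts are the over-relaxed step along a random line and the accounting that limits the number of quadratic-time operations to $N\,\mathrm{polylog}\,T$.

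## 2. Definitions and Problem Statement

Let $N,T\ge2$. A sequence of nonzero vectors $\mathbf x_1,\dots,\mathbf x_T\in[0,\infty)^N$ is fixed in advance. The entry $x_{t,i}$ is the density of observation $t$ under component $i$. In round $t$ the algorithm outputs a probability vector $\mathbf w_t$ and then sees $\mathbf x_t$. Its *regret* is

$$\max_{\mathbf u}\sum_{t=1}^T\ln\frac{\mathbf x_t\cdot\mathbf u}{\mathbf x_t\cdot\mathbf w_t},$$

where $\mathbf u$ ranges over probability vectors. We charge unit cost for real arithmetic, comparisons, square roots, and uniform or Gaussian random numbers. Writing down $\mathbf w_t$ takes $N$ operations. The lower bound on regret quoted above also applies to expected regret, since replacing $\mathbf w_t$ by its mean can only help.

Write $L=\ln T$. The uniform vector has regret at most $T\ln N$, which is $O(NL)$ if $T\le N$ or if $T$ is bounded. We therefore assume that $T\ge N$ and that $T$ exceeds a large absolute constant.

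We smooth the data much as in [4]. Replace $\mathbf x_t$ by $(1-1/T)\mathbf x_t+(\mathbf x_t\cdot\mathbf 1)\mathbf 1/(NT)$. A prediction $\mathbf w$ for the new row has the same likelihood as $(1-1/T)\mathbf w+\mathbf 1/(NT)$ has for the old row, so we output the latter. Apply the same map to a best mixture for the original sequence, and call the result $\mathbf u$. The original regret is at most the regret against $\mathbf u$ on the new rows, plus 4. From now on,

$$\max_i x_{t,i}\le T^2\min_i x_{t,i},\qquad u_i\ge \frac1{NT},$$

and $\mathbf u$ is not random.

Define $\varphi(\rho)=\rho-1-\ln\rho$ and $q(y)=\min(y^2,|y|)$. For $\rho>0$ and $|y|\le1/2$,

$$y(\rho-1)\le\varphi(\rho)+y^2,\qquad q(\rho-1)\le4\varphi(\rho).\tag{1}$$

The first inequality follows by maximizing over $\rho$ and using $-y-\ln(1-y)\le y^2$. The second holds because $\varphi(1+y)/y^2$ is decreasing, $\varphi(1+y)/y$ is increasing for $y>0$, and $\varphi(2)>1/4$.

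We use two concentration bounds, with $\tau=10L$. Let $W_t\in[0,\beta]$ be adapted random variables with conditional means $m_t$. On any fixed interval of rounds, each of the inequalities

$$\sum W_t\le2\sum m_t+\beta\tau,\qquad \sum m_t\le2\sum W_t+2\beta\tau\tag{2}$$

fails with probability at most $e^{-\tau}$. This is Markov's inequality for the supermartingales given by the conditional bounds $\mathbb E\,e^{W_t/\beta}\le e^{2m_t/\beta}$ and $\mathbb E\,e^{-W_t/\beta}\le e^{-m_t/(2\beta)}$.

Next let $W$ be a positive semidefinite quadratic form in independent standard Gaussians, with mean $m$ and eigenvalues at most $\beta$. By Lemma 1 of [11], each of

$$W\ge m/2-2\beta\tau,\qquad W\le2m+3\beta\tau\tag{3}$$

fails with probability at most $e^{-\tau}$.

## 3. The Update

Fix $\lambda=10^9$. We make no attempt to optimize constants. The run is divided into *epochs*, and each epoch into *blocks*. Epoch $j=0,1,\dots$ has scale $B=2^j$, and we write $\mu=\lambda B$. If $B>T$, the algorithm predicts the uniform vector in all remaining rounds.

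An epoch maintains an anchor $\mathbf v$, a stale copy $\mathbf s$ of the anchor, a bias $\mathbf b$, a residual $\mathbf e$, and a list $S$ of weighted rows $(\mathbf g,h)$. It starts with $\mathbf v=\mathbf s=\mathbf 1/N$, $\mathbf b=N\mathbf 1$, $\mathbf e=\mathbf 0$ and $S$ empty. The distance from $\mathbf v$ to $\mathbf w$ is $\frac12(\mathbf w-\mathbf v)^\top H(\mathbf w-\mathbf v)$, where

$$H=\mu\,\mathrm{diag}(s_i^{-2})+\sum_{(\mathbf g,h)\in S}h\,\mathbf g\mathbf g^\top .$$

Let

$$K=H^{-1}-\frac{H^{-1}\mathbf 1\mathbf 1^\top H^{-1}}{\mathbf 1^\top H^{-1}\mathbf 1},\qquad \|\mathbf y\|^2=\mathbf y^\top K\mathbf y=\max_{\Delta\cdot\mathbf 1=0}\left(2\mathbf y\cdot\Delta-\Delta^\top H\Delta\right).$$

The maximizer is $\Delta=K\mathbf y$. It satisfies $\Delta^\top H\Delta=\|\mathbf y\|^2$, and $H\Delta-\mathbf y$ is a multiple of $\mathbf 1$. Increasing $H$ can only decrease $\|\cdot\|$.

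Suppose that $\mathbf G$ is the gradient accumulated since the anchor last moved. Applied to this distance, the framework of [4] gives the vector $\mathbf v+\eta K\mathbf G$, which costs $N^2$ operations to compute. We take $\eta=20$ and replace $K$ by $\mathbf z\mathbf z^\top$, where $\mathbf z$ is Gaussian with covariance $K$.

To decide which rows to store, we also keep a matrix $M_Z$ for each power of two $Z\in[1,T^4]$. These matrices start as the identity and are not reset between epochs. Let $k=40L$.

**Rounds within a block.** At the start of a block, set $\mathbf G=\mathbf 0$ and draw a fresh $\mathbf z\sim\mathcal N(0,K)$. Note that $\mathbf z\cdot\mathbf 1=0$. In round $t$:

1. Predict
$$\mathbf w_t=\mathbf v+20\,(\mathbf z\cdot\mathbf G)\,\mathbf z,\tag{4}$$
provided that this gives $|w_{t,i}-v_i|\le v_i/2$ for all $i$. Otherwise predict $\mathbf v$.
2. Set $\mathbf g_t=\mathbf x_t/(\mathbf x_t\cdot\mathbf v)$ and $\mathbf a_t=\mathbf g_t-\mathbf 1$. Add $\mathbf g_t$ to $\mathbf G$.
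3. Take estimates $\kappa$ of $\|\mathbf g_t\|^2$ and $\kappa_Z$ of $\mathbf a_t^\top M_Z^{-1}\mathbf a_t$, each between one and four times the true value. Set
$$p_t=\min\Big\{1,\ \max\Big(\tfrac1T,\ k\kappa,\ \max_Z k\min\big(\kappa_Z,\sqrt{\kappa_Z/Z}\big)\Big)\Big\}.\tag{5}$$
Draw $U_t$ uniformly from $[0,1]$. The round is *sampled* if $U_t\le p_t$, and $\xi_t$ denotes the indicator of this event.
4. Close the block if the round is sampled. Otherwise the block may be closed only if $\|\mathbf G\|\ge\sqrt B/L$, and it must be closed if $\|\mathbf G\|>3\sqrt B/L$.

Steps 3 and 4 leave some freedom, which Section 5 uses to save time. A rule for these choices is *admissible* if it uses neither the vectors $\mathbf z$ nor future values of $U$, and if it determines the estimates of round $t$ without using $U_t$.

**Closing a block.**

(a) If the last round $t$ was sampled, append $(\mathbf g_t,h_t)$ to $S$, with $h_t=1/(64p_t)$. Add $\min\big(1/p_t,\,1/(Zp_t^2)\big)\mathbf a_t\mathbf a_t^\top$ to each $M_Z$.

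(b) Let $J=\{i:|\ln(b_iv_i)|>1/40\}$. For $i\in J$, choose $b_i'$ so that $b_i'v_i$ is closer to 1 than $b_iv_i$ by $\alpha=1/(100\sqrt{|J|})$. For other $i$, let $b_i'=b_i$. Put $\mathbf f=B(\mathbf b'-\mathbf b)$.

(c) Using the matrix $K$ obtained after (a), set
$$\Delta=K(\mathbf G+\mathbf f+\mathbf e),\qquad \mathbf v'=\mathbf v+\Delta,\qquad e_i'=\mu\Delta_i\Big(\frac1{s_i^2}-\frac1{v_iv_i'}\Big).\tag{6}$$
The primed vectors replace the unprimed ones.

(d) *Evict* from $S$ every row with $\mathbf g\cdot\mathbf v>2$. *Reset* $s_i$ to $v_i$ wherever $|\ln(v_i/s_i)|>1/10$.

The residual $\mathbf e$ carries forward the error caused by the stale copy $\mathbf s$. The bias $\mathbf b$ is there to pay for the resets.

The norms $\|\mathbf g_t\|$ and $\|\mathbf G\|$ always refer to the matrix in force during their block, before step (a). Within an epoch, let $\Lambda$ be the sum of $h_t\|\mathbf g_t\|^2$ over sampled rounds. Let $n_D$ be the number of blocks closed without a sample, and $n_R$ the number of coordinate resets. The *credit* of the epoch is

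$$Q=\Lambda+n_D/L^2+n_R.$$

The epoch is *completed* at the first closing after which $Q\ge\lambda^2NL$, and the next epoch then begins. One closing adds at most $N+1$ to $Q$, as will be clear from Lemma 1. So every epoch has $Q=O(NL)$. There are $O(L)$ epochs.

If a block is open after round $T$, we close it for the purposes of the analysis and do not count it in $n_D$.

## 4. Regret and Progress

**THEOREM 1** *For every fixed sequence and every admissible rule, the regret is at most $4\lambda N\ln T+5$ with probability $1-O(T^{-6})$.*

The regret against $\mathbf u$ in round $t$ is

$$(\mathbf g_t\cdot\mathbf u-1)-\varphi(\mathbf g_t\cdot\mathbf u)-\ln(\mathbf g_t\cdot\mathbf w_t).\tag{7}$$

Section 4.1 bounds the first term by following the anchor. Section 4.2 shows that the second term pays for the stored rows. Section 4.3 shows that the third term more than pays for the delay in moving the anchor.

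### 4.1. Progress of the anchor

The arguments of this subsection are deterministic and concern a single epoch. Number its closings by $n$. Write $\mathbf G_n,\mathbf f_n,J_n$ for the quantities at closing $n$, and let $D_n^2=\Delta^\top H\Delta$ in step (c). We use the local norm $|\mathbf y|^2=\sum_i v_i^2y_i^2/\mu$, taken at the current anchor.

**Lemma 1** *Every anchor is a positive probability vector. At all times,*

$$\|\mathbf g_t\|^2\le\frac2\mu,\qquad\|\mathbf G_n\|\le4\sqrt B,\qquad|\mathbf e|^2\le2B,\qquad\sum_i\Big(\frac{\Delta_i}{v_i}\Big)^2\le\frac1{200^2}.$$

*Moreover, $\sum_nD_n^2\le4\sum_n\|\mathbf G_n\|^2+5\sum_n|\mathbf f_n|^2$.*

**Proof:** We argue by induction on the closings, including the claims that $D_n\le6\sqrt B$ and that $|\mathbf e|\le0.22D_n$ after closing $n$. Put $D_0=0$.

Step (d) ensures that $|\ln(v_i/s_i)|\le1/10$ during a block. Hence $\|\mathbf y\|\le1.11|\mathbf y|$ for all $\mathbf y$. Since $\mathbf g_t\ge0$ and $\mathbf g_t\cdot\mathbf v=1$, we have $|\mathbf g_t|^2\le1/\mu$. This gives the first bound, and step 4 then gives the second.

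Step (b) gives $|\mathbf f_n|^2\le10^{-4}B/\lambda$. Therefore

$$D_n\le\|\mathbf G_n\|+1.11|\mathbf f_n|+D_{n-1}/4\le6\sqrt B.\tag{8}$$

It follows that $(\sum_i\Delta_i^2/v_i^2)^{1/2}\le1.11D_n/\sqrt\mu\le1/200$. Since $\Delta\cdot\mathbf 1=0$, the new anchor is a positive probability vector. By (6),

$$\frac{v_i'e_i'}{\sqrt\mu}=\frac{\sqrt\mu\,\Delta_i}{s_i}\Big(\frac{v_i'}{s_i}-\frac{s_i}{v_i}\Big).$$

The last factor has absolute value at most $e^{0.1}-e^{-0.1}+1.11/200<0.22$. Thus the new residual has local norm at most $0.22D_n\le\sqrt{2B}$, which completes the induction.

Finally, (8) and Minkowski's inequality give $\sum D_n^2\le\frac{16}9\sum(\|\mathbf G_n\|+1.11|\mathbf f_n|)^2$. This implies the last claim. ∎

**Lemma 2** $n_R\le\sum_n\sqrt{|J_n|}+\sqrt N$.

**Proof:** Let $\chi_i$ be $\ln(b_iv_i)$ truncated to the interval $[-1/40,1/40]$. At closing $n$, let $\ell_i=\ln(v_i'/v_i)$, and let $d_{n,i}$ be $\ell_i$ minus the change in $\chi_i$. Define one more set $J_{n+1}$ from the state after the last closing.

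If $i\notin J_n\cup J_{n+1}$, then $d_{n,i}=0$. In general, step (b) changes $\chi_i$ by at most $2\alpha$, and only for $i\in J_n$. Step (c) changes it by an amount between $0$ and $\ell_i$. Lemma 1 gives $\sum_i\ell_i^2\le10^{-4}$, so by the Cauchy–Schwarz inequality,

$$\sum_i|d_{n,i}|\le\frac{\sqrt{|J_n|}+\sqrt{|J_{n+1}|}}{100}+\frac{\sqrt{|J_n|}}{50}.$$

Consider the closings from one reset of $s_i$, or from the start of the epoch, up to the next reset. Over these, $\ln v_i$ changes by more than $1/10$, while $\chi_i$ changes by at most $1/20$. Hence $n_R/20\le\sum_{n,i}|d_{n,i}|$, and the lemma follows. ∎

**Lemma 3** *With all sums taken over one epoch,*

$$\sum_t(\mathbf g_t\cdot\mathbf u-1)\le3\mu NL+4\sum_n\|\mathbf G_n\|^2-\frac{\mu\Lambda}8-\frac{Bn_R}{20000}+\frac1{32}\sum_t\frac{\xi_t\,q(\mathbf a_t\cdot\mathbf u)}{p_t}.$$

**Proof:** The left side is the sum of $\mathbf G\cdot(\mathbf u-\mathbf v)$ over the closings. At one closing, (6) shows that, up to a multiple of $\mathbf 1$,

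$$\mathbf G+\mathbf f+\mathbf e=\mu\Big(\frac1{v_i}-\frac1{v_i'}\Big)_{i\le N}+\mathbf e'+\sum_Sh(\mathbf g\cdot\Delta)\mathbf g.$$

Take the inner product with $\mathbf u-\mathbf v'$ and add the identity $(\mathbf G+\mathbf f+\mathbf e)\cdot\Delta=D_n^2$. We have

$$\Big(\frac1{v_i}-\frac1{v_i'}\Big)(u_i-v_i')=\varphi\Big(\frac{u_i}{v_i}\Big)-\varphi\Big(\frac{u_i}{v_i'}\Big)-\varphi\Big(\frac{v_i'}{v_i}\Big).$$

With the potential $\Psi=\mu\sum_i\varphi(u_i/v_i)-\mathbf e\cdot(\mathbf u-\mathbf v)$, we therefore obtain

$$\mathbf G\cdot(\mathbf u-\mathbf v)\le\Psi-\Psi'+D_n^2-\mathbf f\cdot(\mathbf u-\mathbf v)+\sum_S\frac h2\Big[(\mathbf g\cdot(\mathbf u-\mathbf v))^2-(\mathbf g\cdot(\mathbf u-\mathbf v'))^2\Big].\tag{9}$$

We sum each part of (9) over the epoch.

*The potential.* Initially $\Psi=\mu\sum_i\varphi(Nu_i)\le\mu NL$. Applying (1) with $y=e_iv_i/\mu$ shows that $\Psi\ge-|\mathbf e|^2\ge-2B$ at all times. The total is at most $\mu NL+2B$.

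*The bias.* For every $i$,

$$(b_i'-b_i)(u_i-v_i)=\big[\varphi(b_i'u_i)-\varphi(b_iu_i)\big]+\big[\varphi(b_iv_i)-\varphi(b_i'v_i)\big].$$

The first brackets telescope, and their total over $i$ and $n$ is at least $-NL$. For $i\in J$, the interval between $b_iv_i$ and $b_i'v_i$ avoids $(0.986,1.015)$, so $|\varphi'|\ge1/100$ on it. The second bracket is then at least $\alpha/100$. Thus

$$\sum_n\mathbf f_n\cdot(\mathbf u-\mathbf v)\ge-BNL+10^{-4}B\sum_n\sqrt{|J_n|}.$$

Also $5|\mathbf f_n|^2\le B\sqrt{|J_n|}/20000$. By Lemmas 1 and 2, the terms $D_n^2-\mathbf f_n\cdot(\mathbf u-\mathbf v)$ total at most

$$4\sum_n\|\mathbf G_n\|^2+BNL-B(n_R-\sqrt N)/20000.$$

*The stored rows.* A row $(\mathbf g_t,h_t)$ enters $S$ when $\mathbf g_t\cdot\mathbf v=1$. Let $1+\delta$ be the value of $\mathbf g_t\cdot\mathbf v$ when the row is evicted or the epoch ends. Lemma 1 and step (d) give $|\delta|\le2$, and $\delta>1$ for an evicted row. Put $y=\mathbf a_t\cdot\mathbf u$. The row's terms in (9) telescope to

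$$h_t(\delta y-\delta^2/2)\le2h_tq(y)-h_t\delta^2/4.$$

Here we used $\delta y\le y^2+\delta^2/4$ for $|y|\le1$, and $\delta y\le2|y|$ otherwise. The terms $2h_tq(y)$ form the last sum in the lemma. By Lemma 1, an evicted row also contributes at most $-h_t/4\le-\mu h_t\|\mathbf g_t\|^2/8$.

It remains to bound the part of $\Lambda$ that comes from rows never evicted. List these rows in order of arrival, and let $A_m$ be the identity plus the sum of $h\mathbf g\mathbf g^\top$ over the first $m$ of them. When the $m$th arrived, we had $H\succeq A_{m-1}$. Since $\|\mathbf g_t\|^2\le p_t$, we have $h_t\|\mathbf g_t\|^2\le1$, and so

$$h_t\|\mathbf g_t\|^2\le2\ln(1+h_t\|\mathbf g_t\|^2)\le2\ln\frac{\det A_m}{\det A_{m-1}}.$$

There are at most $T$ rows, with $h_t\le T$ and entries at most $T^2$. Hence $\det A_m\le(\mathrm{tr}A_m/N)^N\le(1+T^6)^N$, and these rows contribute at most $14NL$ to $\Lambda$. The negative terms of the evicted rows therefore total at most $-\mu(\Lambda-14NL)/8$.

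Adding the three parts proves the lemma. ∎

### 4.2. Bounds for the sampled rows

**Lemma 4** *With probability $1-O(T^{-8})$, all of the following hold.*

1. *Over the whole run, $\sum_t\xi_tq(\mathbf a_t\cdot\mathbf u)/p_t\le32\sum_t\varphi(\mathbf g_t\cdot\mathbf u)+1$.*
2. *The sum of $\|\mathbf g_t\|^2$ is at most $2$ in each block, and at most $128\Lambda+20L$ in each epoch.*
3. *Over the whole run, $\sum_t\xi_t$ and $\sum_tp_t$ are $O(NL^4)$.*

**Proof:** We apply (2) to $O(T^2)$ pairs of a process and an interval, which gives the stated probability.

*Part 1.* Put $y_t=\mathbf a_t\cdot\mathbf u$, $F=\sum_tq(y_t)$, and $X_t=\sum_{r\le t}\xi_rq(y_r)/p_r$. Fix $Z$ and suppose that $X_{t-1}\le Z$. Each earlier sampled round $r$ then satisfies

$$\min\Big(\frac{y_r^2}{p_r},\frac{y_r^2}{Zp_r^2}\Big)\le\frac{q(y_r)}{p_r}.$$

For $|y_r|\le1$ this follows from the first entry of the minimum. Otherwise it follows from the second, because $|y_r|/p_r\le Z$. Therefore $\mathbf u^\top M_Z\mathbf u\le1+Z\le2Z$, and the Cauchy–Schwarz inequality gives $y_t^2\le2Z\kappa_Z$.

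If also $p_t<1$, then (5) gives $p_t\ge k\kappa_Z$ or $p_t\ge k\sqrt{\kappa_Z/Z}$. In either case $q(y_t)/p_t\le2Z/k$. Apply (2), with $\beta=2Z/k$, to the increments of $X$ in the rounds where $p_t<1$ and $X_{t-1}\le Z$. Here $\beta\tau=Z/2$. A round with $p_t=1$ contributes exactly $q(y_t)$. So if $X$ ever exceeds $Z$, then at the first such time $Z<2F+Z/2$, that is, $Z<4F$.

The final value of $X$ is at most $T^4$. If it exceeds 1, take the largest $Z$ below it to conclude that it is at most $8F$. Now use (1).

*Part 2.* Apply the second inequality of (2) to $\xi_t$ on every interval. The unsampled rounds of a block form an interval, so their probabilities sum to at most $2\tau=k/2$. Each of them has $p_t<1$ and hence $\|\mathbf g_t\|^2\le p_t/k$. A sampled last round adds at most 1. For the bound on an epoch, apply the same inequality on every interval to $\xi_t\|\mathbf g_t\|^2/p_t\in[0,1]$, whose sum over the epoch is $64\Lambda$.

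*Part 3.* Classify each sampled round by a term that attains the maximum in (5).

If the term is $1/T$, then $U_t\le1/T$. By (2) there are $O(L)$ such rounds.

If the term is $k\kappa$, the round adds at least $1/(256k)$ to the credit. There are $O(NL^3)$ such rounds over all epochs.

If the term belongs to $Z$, then $p_t\le k\kappa_Z$ and $Zp_t^2\le k^2\kappa_Z$. Step (a) then multiplies $\det M_Z$ by at least $1+1/(4k^2)$. Since $\det M_Z\le(1+T^6)^N$, there are $O(NL^3)$ such rounds for each of the $O(L)$ values of $Z$.

The bound on $\sum p_t$ now follows from (2). ∎

### 4.3. The gain along a random line

**Lemma 5** *With probability $1-O(T^{-6})$, every epoch satisfies*

$$\sum_t\ln(\mathbf g_t\cdot\mathbf w_t)\ge5\sum_n\|\mathbf G_n\|^2-2\cdot10^7B(\Lambda+L).$$

**Proof:** The data are fixed, and the vectors $\mathbf z$ affect only the predictions. We may therefore condition on the whole history of the other variables, and assume part 2 of Lemma 4. The vectors $\mathbf z$ of different blocks remain independent Gaussians, each with the covariance $K$ of its block.

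With probability $1-O(T^{-6})$, every $z_i$ and every $\mathbf z\cdot\mathbf G$ used in (4) is within $4\sqrt L$ standard deviations of zero. In that case

$$|z_i|\le4.44\,v_i\sqrt{L/\mu},\qquad|\mathbf z\cdot\mathbf G|\le12\sqrt{B/L}.$$

Since $20\cdot12\cdot4.44/\sqrt\lambda<1/2$, prediction (4) is always used.

Let $Y_t=\mathbf g_t\cdot\mathbf w_t-1=20(\mathbf z\cdot\mathbf G)(\mathbf z\cdot\mathbf g_t)$, where $\mathbf G$ is the sum before round $t$. Then $|Y_t|\le1/2$, so $\ln(1+Y_t)\ge Y_t-Y_t^2$. Also $Y_t^2\le57600B(\mathbf z\cdot\mathbf g_t)^2$. Expanding the square of $\mathbf z\cdot\mathbf G_n$ shows that, over block $n$,

$$\sum_tY_t=10(\mathbf z\cdot\mathbf G_n)^2-10\sum_t(\mathbf z\cdot\mathbf g_t)^2.$$

Over an epoch, with each term using the $\mathbf z$ of its own block, we get

$$\sum_t\ln(\mathbf g_t\cdot\mathbf w_t)\ge10\sum_n(\mathbf z\cdot\mathbf G_n)^2-60000B\sum_t(\mathbf z\cdot\mathbf g_t)^2.$$

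Both sums on the right are Gaussian quadratic forms. The first has mean $\sum\|\mathbf G_n\|^2$, and its eigenvalues are at most $16B$ by Lemma 1. The second has mean at most $128\Lambda+20L$, and its eigenvalues are at most 2, by Lemma 4. By (3), except with probability $2T^{-10}$, the first is at least $\frac12\sum\|\mathbf G_n\|^2-320BL$ and the second is at most $256\Lambda+100L$. A union bound over epochs finishes the proof. ∎

**Proof of Theorem 1:** Sum (7) over an epoch and apply Lemmas 3 and 5. Step 4 gives $\sum_n\|\mathbf G_n\|^2\ge Bn_D/L^2$, and $\lambda/8>2\cdot10^7+1$. So the epoch's regret against $\mathbf u$ is at most

$$B\Big(4\lambda NL-\frac Q{20000}\Big)+\sum_t\Big(\frac{\xi_tq(\mathbf a_t\cdot\mathbf u)}{32p_t}-\varphi(\mathbf g_t\cdot\mathbf u)\Big).\tag{10}$$

By Lemma 4, the sums in (10) total at most 1 over all epochs.

The first term of (10) is always at most $4\lambda BNL$. In a completed epoch it is at most $-4\lambda BNL$. A final stretch of uniform predictions has $B>T$, so its regret is also at most $T\ln N\le4\lambda BNL$. If the last epoch has index $j$, these contributions total at most

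$$4\lambda NL\Big(2^j-\sum_{i<j}2^i\Big)=4\lambda NL.$$

The smoothing in Section 2 adds at most 4. ∎

## 5. Running Time

We now choose an admissible rule under which most rounds need only a constant number of inner products. This gives our main result.

**THEOREM 2** *There are an absolute constant $C$ and a randomized algorithm with the following properties. Given $N,T\ge2$, the algorithm always uses at most $C(NT+N^3\ln^8N)$ operations. On every fixed sequence of $T$ nonzero nonnegative vectors, its regret is at most $CN\ln T$ with probability at least $1-1/T$. Its expected regret is also at most $CN\ln T$.*

**Proof:** *Matrices.* We store $K$ as $RR^\top$, starting each epoch from $R=(I-\mathbf 1\mathbf 1^\top/N)/(N\sqrt\mu)$. An insertion, an eviction or a reset adds a matrix $\gamma\mathbf y\mathbf y^\top$ to $H$ and leaves $H$ positive definite. With $\mathbf r=R^\top\mathbf y$, the Sherman–Morrison formula on the subspace orthogonal to $\mathbf 1$ shows that the new factor is

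$$R\,(I+\gamma\mathbf r\mathbf r^\top)^{-1/2}.$$

The right factor is the identity plus an explicit rank-one matrix, so the update costs $O(N^2)$. We store each $M_Z^{-1}$ in the same way. Applying any of these matrices, or drawing a Gaussian vector with that covariance, also costs $O(N^2)$.

*Estimates.* At the start of each block we draw two kinds of Gaussian vectors, independently of $\mathbf z$.

For each matrix $A$ among $K$ and the $M_Z^{-1}$, draw $m=\lceil60L\rceil$ vectors $\boldsymbol\zeta_j\sim\mathcal N(0,A)$. The *fine estimate* of $\mathbf y^\top A\mathbf y$ is $\frac2m\sum_j(\boldsymbol\zeta_j\cdot\mathbf y)^2$. By the Chernoff bound for a chi-squared variable, for fixed $\mathbf y$ it lies between one and four times the true value, except with probability $2e^{-m/11}\le2T^{-5}$.

Also draw forty vectors $\boldsymbol\omega_j\sim\mathcal N(0,K+M_1^{-1})$. Define

$$\nu_t^2=\|\mathbf g_t\|^2+\mathbf a_t^\top M_1^{-1}\mathbf a_t,\qquad c_t=T^{1/8}\max_j|\boldsymbol\omega_j\cdot\mathbf a_t|.$$

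Since $K\mathbf 1=\mathbf 0$, each $\boldsymbol\omega_j\cdot\mathbf a_t$ has variance $\nu_t^2$. A standard Gaussian lies in $[-\epsilon,\epsilon]$ with probability at most $\epsilon$. So, except with probability $O(T^{-5})$, the *coarse estimate* $c_t$ satisfies

$$\nu_t\le c_t\le\Gamma\nu_t,\qquad\text{where }\Gamma=4\sqrt L\,T^{1/8}.$$

The anchor and the matrices are constant during a block, and the data are fixed. The $O(T)$ vectors $\mathbf g_t$, $\mathbf a_t$ and $\mathbf G$ that could arise in the block are thus determined before these Gaussians are drawn. By a union bound, all estimates in the run lie in their stated ranges with probability $1-O(T^{-3}L)$. We analyze the process in which every estimate is truncated to its range. With that probability it coincides with the actual process.

*Inspections.* Let $\varepsilon=1/(2kL^2)$. In each round we compute $c_t$ and add it to a counter, which starts at zero in each block. We *inspect* the round if the counter is at least $\varepsilon$ or if $U_t\le L^{-2}$.

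An inspection computes $p_t$ from the fine estimates and decides whether the round is sampled. It closes the block if the round is sampled or if the fine estimate of $\|\mathbf G\|^2$ is at least $4B/L^2$. It then clears the counter. An inspection costs $O(NL^2)$. Any other round leaves the block open and costs $O(N)$.

We check that this implements steps 3 and 4, with $p_t$ defined by the fine estimates in every round. The weights in step (a) give $M_Z\succeq M_1/Z$. In a round that is not inspected, $\nu_t<\varepsilon$, so $\kappa\le4\varepsilon^2$ and $\kappa_Z\le4Z\varepsilon^2$. Hence

$$p_t\le\max(1/T,\,2k\varepsilon)=L^{-2}<U_t,$$

and the round is indeed not sampled.

An inspection that closes a block without a sample has $\|\mathbf G\|\ge\sqrt B/L$. One that leaves the block open has $\|\mathbf G\|<2\sqrt B/L$. The uninspected rounds that follow add less than $\varepsilon\le1/L$ to this norm. The rule is therefore admissible, and Theorem 1 applies.

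*Cost of the blocks.* Assume the event of Lemma 4. There are $O(NL^4)$ sampled rounds. The bound on credit allows $O(NL^3)$ other blocks and $O(NL)$ resets per epoch. So the run has $O(NL^4)$ blocks and $O(NL^5)$ rank-one updates, including those of the $M_Z$.

Each block spends $O(N^2L^2)$ operations on Gaussian vectors and $O(N|S|)=O(N^2L^4)$ on eviction tests. The total is $O(N^3L^8)$. Considering the cases $T\le N^4$ and $T>N^4$ shows that this is $O(NT+N^3\ln^8N)$.

*Cost of the inspections.* By (2), except with probability $T^{-10}$, at most $2T/L^2+\tau$ rounds have $U_t\le L^{-2}$. These cost $O(NT)$.

Every other inspection ends a stretch of rounds with $\sum\min(1,\nu_t)\ge\varepsilon/\Gamma$, and these stretches are disjoint. Equation (5) gives $\min(1,\nu_t^2)\le2p_t$. The number of such inspections is therefore at most

$$\frac\Gamma\varepsilon\sqrt{2T\sum_tp_t}=O\big(N^{1/2}T^{5/8}L^{11/2}\big).$$

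They cost $O(N^{3/2}T^{5/8}L^{15/2})$. This is $O(NT)$ when $T\ge N^2$, and $O(N^3)$ otherwise.

*Safeguard.* If the stated operation budget runs out, or an instruction is undefined, or the anchor fails to be positive, the algorithm predicts the uniform vector from then on. This adds $O(NT)$ operations. None of these cases occurs on the events above, whose joint probability is at least $1-1/T$.

Finally, every coordinate of every output is at least $1/(NT)$. The regret is thus always at most $T\ln(NT)\le2TL$, which gives the bound in expectation. ∎

## 6. Applications and future research

If $x_{t,i}$ is read as the price relative of stock $i$ on day $t$, Theorem 2 gives a universal portfolio without short sales. On any market sequence that does not react to the investor, its wealth is at least $T^{-CN}$ times that of the best constant-rebalanced portfolio, with probability at least $1-1/T$. Individual stocks may lose all their value on any day. For $T\ge N^2\ln^8N$, the total computation is within a constant factor of that of the EG$_\eta$ and EM$_\eta$ portfolios.

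Our constants are far too large for practice, and we have run no experiments. The time bound is amortized and assumes exact arithmetic. The algorithm also stores $N\times N$ matrices, which the simple updates do not.

Two questions seem most important. The first is whether the $N^3$ term can be removed, which would give linear time per round for horizons between $N$ and $N^2$. The second concerns data that react to the predictions. An adversary who sees (4) learns the direction $\mathbf z$ and can choose observations that defeat it, so our proof does not cover that case.
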